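# Does Muon's Balancing Threshold Survive a Third Task? The Role of Second-Order Sampling Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-task associative memory, mini-batch Muon learns a frequent and a rare task at the same asymptotic rate once the batch size $B$ passes an explicit threshold (Chen et al., 2026). We ask where this threshold lies for more tasks, and find that it disappears. With three tasks, arbitrary frequencies and a small constant step size, one task almost surely pulls away linearly at every large batch size. With any number $K\ge3$ of distinct frequencies, there is positive probability that only the two rarest tasks stay tied and all other growth rates differ. We compute these rates to order $1/B$ for small steps. Their order can be random, a rarer task can permanently overtake a more frequent one, and even equally frequent tasks can separate.

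## 1 Introduction

Muon replaces a matrix gradient by its polar factor (Jordan et al., 2024). One explanation of its success is that it lets rare associations be learned as quickly as frequent ones (Wang et al., 2025; B. Li et al., 2026).

Chen et al. (2026) determined when this property survives mini-batch sampling for two tasks. The margins separate linearly if $B<B_{\rm bal}=\log2/[-\log(1-p_{\min})]$, and their gap is $o(t)$ almost surely if $B>B_{\rm bal}$. For more tasks they prove a first-order cancellation of sampling noise and a finite-horizon large-batch limit, and they note that their local estimates do not give long-time balance. This leads to our question.

> **Q1:** *With three or more tasks, is there a batch size above which Muon balances them?*

**A third task removes the threshold.** For three tasks the answer is no, for every frequency vector and every step size $\eta\in(0,2)$. For small $\eta$, balance has probability zero at every large batch size.

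**Sampling noise ranks the tasks.** A Muon step is a rotation, and each pair of tasks loses margin according to the squared distance by which its contrast is moved. These second-order losses accumulate and can lock the tasks into a ranking.

**Symmetry does not protect balance.** With equal frequencies, the leading differences between the rates vanish. A smaller term caused by the finite step size still separates the tasks.

We prove three results.

- **Almost-sure imbalance for three tasks**, with the leading coefficient of the gap (Theorem 4.1).
- **Explicit long-time rates for any number of tasks**, with a criterion for which rankings occur (Theorem 4.2).
- **Spontaneous symmetry breaking** for $K\ge3$ equally frequent tasks (Theorem 4.3).

## 2 Related Work

**Associative memory learning.** Wang et al. (2025) link Muon to the learning of rare associations. B. Li et al. (2026) show that full-batch Muon equalizes loss exponents up to $o_K(1)$ in a block model. The closest work is Chen et al. (2026), whose model we use. Our results are consistent with theirs, because the effect found here is of second order and is invisible on a fixed time horizon as $B\to\infty$.

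**Stochastic spectral dynamics.** Fan et al. (2025) prove that full-batch spectral descent maximizes the spectral margin. J. Li et al. (2026) give mini-batch guarantees on the smallest margin using momentum or variance reduction, and exhibit a different bias at batch size one. Paquette et al. (2026) study batch-size regimes in least squares. Jacobs and Burkholz (2026) show that strong noise restores sequential learning in matrix factorization. The separation studied here persists under arbitrarily weak sampling noise.

**Noise-induced drift.** Second-order drift along a manifold of equilibria is known from Katzenberger (1991) and, for SGD, Z. Li et al. (2022). Our setting needs estimates for all time, while ratios of singular values tend to zero. We use the perturbed test function method (Kushner, 1984), the principle that an attainable attractor is reached with positive probability (Benaïm, 1999), and a polar perturbation bound of R.-C. Li (1997).

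## 3 Preliminaries

### 3.1 Notations

There are $K$ tasks with frequencies $p_j>0$ summing to one. Put $v_j=1/p_j$. We write $|x|$ for the Euclidean norm, $\bar x_k=(x_1+\dots+x_k)/k$, and $[k]=\{1,\dots,k\}$. The map $\operatorname{msgn}$ sets every nonzero singular value to one.

Let $W\in\mathbb R^{K\times K}$ be the logit matrix in orthonormal task coordinates, and let $S$ be its columnwise softmax. Momentum-free Muon on the cross-entropy loss is
$$W_{t+1}=W_t+\eta\operatorname{msgn}\big((I-S_t)\operatorname{diag}(q_t)\big),\qquad W_0=0,$$
where the vectors $Bq_t\sim\operatorname{Multinomial}(B,p)$ are independent. The *pairwise margins* and *task margins* are
$$\Delta_{ij}=W_{jj}-W_{ij}\quad(i\ne j),\qquad \Delta_j=-\log\sum_{i\ne j}e^{-\Delta_{ij}}.$$
Task $j$ has loss $\log(1+e^{-\Delta_j})$. For $K=2$, the $\Delta_j$ are the margins of Chen et al.

### 3.2 Warmup: Rotation Costs Margin

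Given weights $f_{ij}>0$, call $\sum_{i\ne j}f_{ij}(e_j-e_i)e_j^\top$ their *Laplacian*. If every task is sampled, then $(I-S)\operatorname{diag}(q)$ is the Laplacian of the weights $S_{ij}q_j$. Put $u=\mathbf 1/\sqrt K$.

**Proposition 3.1 (Rotation identity).** *The kernel of a Laplacian $G$ is spanned by a positive unit vector $n$. The matrix $R(G)=\operatorname{msgn}(G)+un^\top$ lies in $SO(K)$ and satisfies $R^\top u=n$. The step $\eta\operatorname{msgn}(G)$ adds $\eta(R_{jj}-R_{ij})$ to $\Delta_{ij}$, and so it adds*
$$2\eta-\tfrac\eta2\,|(R-I)(e_i-e_j)|^2$$
*to $\Delta_{ij}+\Delta_{ji}$.*

With two tasks there is only one pair, and the tasks share its loss. With three tasks there are three pairs, and their losses need not agree.

## 4 Long-Time Sampling Dynamics in Associative Memory

### 4.1 Balanced and ranked runs

A run is *balanced* if $\Delta_i(t)-\Delta_j(t)=o(t)$ for all $i,j$. It is *ranked*, for a given labelling of the tasks, if
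$$\Delta_1(t)-\Delta_2(t)=o(t),\qquad \liminf_{t\to\infty}\frac{\Delta_{k+1}(t)-\Delta_k(t)}{\eta t}\ge\frac cB\quad(2\le k<K).$$
Each theorem asserts the existence of a suitable $c=c(p,\eta)>0$. "Small $\eta$" means $\eta\le\eta_0(p)$, and "large $B$" means every $B\ge B_0(p,\eta)$. In this section $C$ depends only on $p$.

### 4.2 Three tasks: no finite balancing threshold

**Theorem 4.1 (Loss of balance).** *Let $K=3$ and let $p$ be arbitrary.*

**(i) No threshold.** *Fix $\eta\in(0,2)$ and a labelling with $p_1\le p_2\le p_3$. For large $B$, the run is ranked with positive probability.*

**(ii) Almost-sure separation.** *For small $\eta$ and large $B$, the run is almost surely ranked for some such labelling, and*
$$\limsup_{t\to\infty}\left|\frac{\Delta_3(t)-\Delta_2(t)}{\eta t}-\frac1{12B}\Big(\frac1{p_2}-\frac1{p_3}\Big)\right|\le\frac{C\eta}B .$$

A larger batch therefore slows the separation without stopping it, and the ratio of task losses diverges exponentially. For uniform $p$, part (ii) and symmetry show that each task pulls ahead with probability $1/3$.

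### 4.3 Higher rank: explicit rates and random rankings

For a labelling of the tasks, define
$$\lambda_1=\lambda_2=\frac{v_1+v_2}8,\qquad \lambda_k-\lambda_{k+1}=\frac{v_k-v_{k+1}}{4(k+1)}+\frac{v_1-\bar v_{k-1}}{k(k^2-1)}\quad(2\le k<K).\tag{1}$$
Call the labelling *admissible* if $p_1\le p_2\le p_j$ for all $j\ge3$ and $\lambda_2>\dots>\lambda_K$. Labelling by increasing frequency is admissible whenever the three smallest frequencies are distinct.

**Theorem 4.2 (Ranked growth).** *Let $K\ge3$ and fix an admissible labelling. The following hold for small $\eta$ and large $B$.*

**(i) Rates.** *With positive probability, the run is ranked and*
$$\limsup_{t\to\infty}\left|\frac{\Delta_k(t)}{\eta t}-\Big(1-\frac{\lambda_k}B\Big)\right|\le\frac{C\eta}B\qquad\text{for every }k.$$

**(ii) Diverging spread.** *Almost surely, $\max_{i\ne j}\Delta_{ij}(t)-\min_{i\ne j}\Delta_{ij}(t)\to\infty$.*

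Several labellings can be admissible. For $p=(0.1,0.2,0.3,0.4)$, the two differences in (1) are $5/36$ and $5/32$. After exchanging the last two tasks they are $5/24$ and $5/96$. The long-time rates are thus random. With positive probability, the task of frequency $0.3$ is learned at a strictly higher rate than the task of frequency $0.4$.

### 4.4 Equal frequencies: spontaneous symmetry breaking

For uniform $p$, every difference in (1) vanishes and the next order in $\eta$ decides.

**Theorem 4.3 (Symmetry breaking).** *Let $K\ge3$ and $p_j=1/K$. For small $\eta$, large $B$ and each labelling, the run is ranked with positive probability. The conclusion of Theorem 4.2(ii) also holds.*

## 5 Conclusion

The balancing threshold of mini-batch Muon does not survive a third task. For larger $K$ it fails for generic frequencies and for uniform ones. The rate differences are of order $1/B$, so they matter only over long runs.

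Our results concern fixed $K$, large batches, exact polar factors and no momentum. They do not exclude balance at intermediate batch sizes. For $K\ge4$ we do not prove that ranking is almost sure, our lower bounds on its probability are very small, and some patterns of tied frequencies are not covered.

**AI use statement.** This paper was written by an AI model. It reports no numerical experiments.

# Appendix

**Guide to the appendices.** Appendix A contains basic facts. Appendix B analyzes states whose gradient has well-separated scales. Appendix C shows that, under a drift condition, these states contain a reachable trap. Appendix D verifies the condition and proves Theorems 4.1(i), 4.2 and 4.3. Appendix E proves Theorem 4.1(ii).

We write $X^+$ for the value of $X$ after one step. In one-step estimates, $\mathbb E$ is conditional on the current state. Each margin changes by at most $\sqrt2\eta$ per step. Lipschitz functions of the margins therefore have bounded increments, and their martingale parts are $o(t)$ almost surely.

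We use the following consequence of R.-C. Li (1997). There is an absolute constant $C$ such that, if $A$ has full row or column rank and $\|E\|_F\le1/2$, then
$$\|\operatorname{msgn}(A(I+E))-\operatorname{msgn}(A)\|_F\le C\|E\|_F.\tag{2}$$

## A Basic Facts: Proof of Proposition 3.1

By the matrix-tree theorem, $G$ has rank $K-1$ and $\operatorname{adj}G$ is a positive multiple of $nu^\top$ with $n>0$. The left kernel is spanned by $u$, so $R$ is orthogonal and $R^\top u=n$. Moreover,
$$G+un^\top=R\big((G^\top G)^{1/2}+nn^\top\big),\qquad \det(G+un^\top)=n^\top(\operatorname{adj}G)u>0,$$
so $\det R=1$. The columns of $un^\top$ are constant and do not affect margins. Finally, $b^\top Rb=|b|^2-\frac12|(R-I)b|^2$ for every $b$. ∎

**Lemma A.1.** *For small $\eta$ and large $B$, all margins tend to infinity almost surely.*

*Proof.* This is the usual loss-proxy argument; compare Fan et al. (2025). Let $\mathcal L$ be the population loss, $\bar G=(I-S)\operatorname{diag}(p)$ and $G=(I-S)\operatorname{diag}(q)$. Put $g=\operatorname{tr}\bar G=\sum_jp_j(1-S_{jj})$. Then
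$$\langle\bar G,\operatorname{msgn}G\rangle\ge\|\bar G\|_*-2\|G-\bar G\|_*\ge g\big(1-C\max_j|q_j/p_j-1|\big).$$
The second derivative of $\mathcal L$ in the direction $\operatorname{msgn}G$ is at most $2g$, and $g$ changes by a bounded factor along the step. Hence $\mathbb E\mathcal L^+\le\mathcal L-\eta g/2$, which gives $\sum_tg_t<\infty$ almost surely. ∎

## B Separated States: Fast and Slow Dynamics

In Appendices B and C we fix a labelling and $\eta\in(0,2)$. Unless indicated, constants depend only on $p$ and $\eta$.

### B.1 Coordinates

For later use, we allow batches centered at any positive probability vector $\mu$. Put $\epsilon_j=q_j/\mu_j-1$. A batch law has *noise level* $\sigma$ if
$$\mathbb E\epsilon=0,\qquad \mathbb E|\epsilon|^3\le C_0\sigma^3,\qquad \Big|\mathbb E(y^\top\epsilon)^2-\sigma^2\sum_jv_jy_j^2\Big|\le\sigma^3|y|^2\quad(y\perp\mathbf 1).\tag{3}$$
Here $v_j=1/p_j$ regardless of $\mu$, and $C_0=C_0(p)$ is a large fixed constant. The true law satisfies (3) with $\mu=p$ and $\sigma=B^{-1/2}$. We always take $\sigma$ sufficiently small.

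Let $F$ be the Laplacian of $f_{ij}=\mu_je^{-\Delta_{ij}}$. The sampled matrix is $G=F\operatorname{diag}(a)$, where $a_j=S_{jj}(1+\epsilon_j)$. For $j<k$ define
$$f_k^{\rm in}=\sum_{i<k}f_{ki},\qquad f_k^{\rm out}=\sum_{i<k}f_{ik},\qquad c_k=\sqrt{f_k^{\rm in}f_k^{\rm out}},\qquad\varrho=\max_{2\le k<K}\frac{c_{k+1}}{c_k},$$
$$\zeta_k=\log\frac{f_k^{\rm in}}{f_k^{\rm out}},\qquad s_{kj}=-\log(f_{kj}f_k^{\rm out}).$$
The vector $\zeta$ is the fast variable and $s=(s_{kj})$ is the slow variable. The quantities
$$s_k=-\log\sum_{j<k}e^{-s_{kj}}=-2\log c_k,\qquad\theta_{kj}=e^{s_k-s_{kj}}=f_{kj}/f_k^{\rm in}$$
are functions of $s$. Finally, set
$$z_1=0,\qquad z_k=\zeta_k+\log\sum_{j<k}\theta_{kj}e^{z_j},\qquad\delta_j=z_j-\log a_j.\tag{4}$$

### B.2 The polar factor

Put $n_j=\exp\delta_j$ and $N_k=\sum_{j\le k}n_j^2$. Define the weighted Helmert basis
$$g_1=\frac n{|n|},\qquad g_k=\frac{n_k\sum_{j<k}n_je_j-N_{k-1}e_k}{\sqrt{N_{k-1}N_k}}\quad(k\ge2).$$
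Let $h_k$ be $g_k$ at $\delta=0$, and let $\hat R(\delta)=\sum_kh_kg_k^\top$. This matrix is orthogonal, $\hat R(0)=I$, and its derivatives of each order in $\delta$ are bounded.

**Lemma B.1.** *There is $C_1\ge1$ such that, for $a\in[1/4,2]^K$,*
$$\operatorname{msgn}G=\sum_{k\ge2}h_kg_k^\top+O(\varrho e^{C_1|\zeta|}).$$

*Proof.* Write $M$ for bounds of the form $Ce^{C|\zeta|}$. We may assume that $\varrho M$ is small, since otherwise the claim is trivial.

The vector $h_k$ is constant on $[k-1]$, so it annihilates the contribution of all edges inside $[k-1]$. Edges with an endpoint beyond $k$ have weight $O(c_k\varrho M)$. Thus $h_k^\top G=c_k(y_k^\top+O(\varrho M))$, where
$$y_k=\frac1{c_k}\sqrt{\frac k{k-1}}\Big(\sum_{j<k}f_{kj}a_je_j-f_k^{\rm out}a_ke_k\Big).$$
This vector is supported on $[k]$, and it is orthogonal to $n$ by (4). Hence $y_k=\sum_{2\le l\le k}T_{kl}g_l$. Its $k$th coordinate gives $T_{kk}\ge e^{-|\zeta|/2}/4$. The triangular matrix $T$ therefore satisfies $\|T\|,\|T^{-1}\|\le M$.

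Let $\mathsf C=\operatorname{diag}(c_k)$, and let $\Gamma$ be the symmetric matrix with the same lower triangle as $\mathsf CT$. Then
$$\mathsf C^{-1}\Gamma=T+O(\varrho M),\qquad\mathsf C^{-1/2}\Gamma\mathsf C^{-1/2}=\operatorname{diag}(T_{kk})+O(\sqrt\varrho M).$$
In particular, $\Gamma$ is positive definite. With $H=[h_2,\dots,h_K]$ and $V=[g_2,\dots,g_K]$, we obtain $G=H\Gamma V^\top(I+O(\varrho M))$. Since $\operatorname{msgn}(\Gamma V^\top)=V^\top$, (2) proves the claim. ∎

Call a state *separated* if $\varrho e^{C_1|\zeta|}\le\sigma^3$ and $1-S_{jj}\le\sigma^3$ for all $j$. For $j<k$ put
$$r_k=\hat R_{kk}-\hat R_{jk}=\sqrt{\frac{kN_{k-1}}{(k-1)N_k}},\qquad r_{kj}=\hat R_{jj}-\hat R_{kj}.$$
Both depend only on $\delta_1,\dots,\delta_k$. At a separated state, for $|\epsilon|\le1/2$, Lemma B.1 gives
$$\begin{aligned}\zeta_k^+&=\zeta_k+\eta r_k+\log\sum_j\theta_{kj}e^{-\eta r_{kj}}+O(\sigma^3),\\ s_{kj}^+&=s_{kj}+\eta(r_k+r_{kj})+O(\sigma^3).\end{aligned}\tag{5}$$

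Let $\xi_k(\delta)=\bar\delta_{k-1}-\bar\delta_k=(\bar\delta_{k-1}-\delta_k)/k$. Then $r_k=1+\xi_k+O(|\delta|^2)$. The linear part of $\hat R$ is skew-symmetric, so its $(j,k)$ and $(k,j)$ entries are $-\xi_k$ and $\xi_k$. Hence $r_{kj}=1-\xi_k+O(|\delta|^2)$. Orthogonality, used as in Proposition 3.1, gives
$$\begin{aligned}r_k+r_{kj}&=2-\tfrac12D_{kj}(\delta)+O(|\delta|^3),\\ D_{kj}&=(j-1)(\xi_k-\xi_j)^2+2\xi_k^2+\sum_{j<i<k}(\xi_k+\xi_i)^2.\end{aligned}\tag{6}$$
The first term of $D_{kj}$ is absent when $j=1$.

### B.3 Control of the fast variable

Write $m=\min(|\zeta|,1)$.

**Lemma B.2.** *There is a Lipschitz function $\Phi(\zeta)\ge0$, with $\Phi(0)=0$ and $\Phi\ge|\zeta|-C$, such that at separated states*
$$\mathbb E\Phi^+-\Phi\le-m^3+C\sigma^3.$$

*Proof.* Suppose first that $\delta_1=\dots=\delta_{k-1}=0$ and $\delta_k=x$. With $\tan\psi=e^x/\sqrt{k-1}$, the difference $r_{kj}-r_k$ equals
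$$\phi_k(x)=\frac{k-2}{k-1}+\frac{\sqrt k}{k-1}\sin\psi-\sqrt{\frac k{k-1}}\cos\psi .$$
We have $\phi_k(0)=0$. Since $\psi'=\sin\psi\cos\psi$, we also have $0<\phi_k'\le k/(2(k-1))\le1$. For $\eta<2$ it follows that $|x-\eta\phi_k(x)|\le|x|-c\min(|x|,1)$.

The functions $r_k,r_{kj}$ are bounded and Lipschitz, so (4) and (5) yield
$$|\zeta_k^+|\le|\zeta_k|-c\min(|\zeta_k|,1)+C\sum_{l<k}\min(|\zeta_l|,1)+C(|\epsilon|+\sigma^3).$$
This also holds for $|\epsilon|>1/2$, because increments are bounded. For a large constant $A$, put $V=\sum_kA^{K-k}|\zeta_k|$ and $\hat m=\min(V,1)\ge m$. Then
$$V^+\le V-b\hat m+bw,\qquad w=C(|\epsilon|+\sigma^3),$$
for a constant $b\in(0,1]$.

Take $\Phi=\frac8b\int_0^V\min(x,1)^2dx$. If $w\le\hat m/2$, then $\Phi^+-\Phi\le-\hat m^3$. Otherwise $\Phi^+-\Phi\le72w^3\le80w^3-\hat m^3$. Taking expectations completes the proof. ∎

### B.4 Averaging the slow variable

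Linearizing (4) gives $z\approx\Lambda_\theta\zeta$, where $(\Lambda_\theta\zeta)_1=0$ and $(\Lambda_\theta\zeta)_k=\zeta_k+\sum_{j<k}\theta_{kj}(\Lambda_\theta\zeta)_j$. For fixed $\theta$, consider the *linear model*
$$\delta=\Lambda_\theta\zeta-\epsilon,\qquad\zeta^+=\zeta+2\eta\,\xi(\delta)=A_\theta\zeta-2\eta\,\xi(\epsilon),\tag{7}$$
with fresh independent $\epsilon_j\sim N(0,v_j)$ at each step. The matrix $A_\theta$ is triangular with diagonal entries $1-2\eta/k\in(-1,1)$.

Let $d_{kj}(\theta)$ be the stationary mean of $D_{kj}(\delta)$. It is smooth on the compact product of simplices containing $\theta$.

Call a smooth function $Y(s)$ *regular* if its first and second derivatives are bounded and $Y(s+t\mathbf 1)=Y(s)+b_Yt$ for a constant $b_Y$. Define
$$\mathcal AY=-\frac12\sum_{j<k}d_{kj}(\theta)\frac{\partial Y}{\partial s_{kj}}.$$

**Lemma B.3.** *For regular $Y$ there is a bounded function $\chi_Y(s,\zeta)$ such that, at separated states,*
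$$\mathbb E(Y+\chi_Y)^+-(Y+\chi_Y)=2\eta b_Y+\eta\sigma^2\mathcal AY+O(m^3+\sigma^3).$$

*Proof.* Define
$$\mathcal Q_s=-\frac\eta2\sum_{j<k}\frac{\partial Y}{\partial s_{kj}}D_{kj},\qquad\Pi_s(\zeta)=\sum_{t\ge0}\mathcal Q_s(\Lambda_\theta A_\theta^t\zeta),\qquad\chi_Y=\Pi_s(\zeta)\mathbf 1\{|\zeta|\le1\}.$$
The coefficients of both quadratic forms are bounded, Lipschitz in $s$, and invariant under $s\mapsto s+t\mathbf 1$.

The claim is trivial for $|\zeta|>1$. Otherwise put $\rho=|\zeta|+|\epsilon|+\sigma$. For small $\rho$, equations (4)–(6) show that the two relations in (7) hold up to $O(\rho^2)$, with the actual batch noise $\epsilon$. They also give $s^+=s+2\eta\mathbf 1+O(\rho^2)$. The increment of $Y+\chi_Y$ is therefore
$$2\eta b_Y+\mathcal Q_s(\Lambda_\theta\zeta-\epsilon)+\Pi_s\big(A_\theta\zeta-2\eta\xi(\epsilon)\big)-\Pi_s(\zeta)+O(\rho^3).$$
When $\rho$ is not small, this formula holds trivially.

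Take expectations. The cross terms vanish, and the terms quadratic in $\zeta$ cancel by the definition of $\Pi_s$. The remaining quadratic terms are $\mathbb E\mathcal Q_s(\epsilon)+\mathbb E\Pi_s(2\eta\xi(\epsilon))$. They depend only on differences of the $\epsilon_j$. By (3), their sum is $\sigma^2$ times the stationary mean of $\mathcal Q_s(\delta)$ in the linear model, up to $O(\sigma^3)$. That mean is $\eta\mathcal AY$. ∎

## C Trapping and Reachability

Throughout this appendix we assume the following drift condition.

> **(H)** There are $\gamma\in(0,1]$ and a regular $\Upsilon\ge0$ with $b_\Upsilon=0$ such that the functions $Y_k=s_{k+1}-s_{k1}-\Upsilon$ satisfy $\mathcal AY_k\ge\gamma$ everywhere, for $2\le k<K$. Also, $\Upsilon$ is bounded on the set where $\theta_{k1}=\theta_{k2}\ge\theta_{kj}$ for all $k\ge3$ and $j<k$.

### C.1 The trap

Put $Y_1=s_2+2\log\mu_{\min}$. For a large constant $L$, define
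$$Z_k=Y_k+\chi_{Y_k}-L\Phi,\qquad U_\mu=\min_{1\le k<K}Z_k.$$

**Lemma C.1.** *For each small $\sigma$ there is a level $U_*(\sigma)$, independent of $\mu$, with the following property. If $U_\mu\ge U_*(\sigma)$ initially and the batches have noise level $\sigma$, then with probability at least $1/2$ every state is separated and $U_\mu(t)\ge\eta\gamma\sigma^2t/4$ for all $t$.*

*Proof.* For large $L$, Lemmas B.2 and B.3 show that every $Z_k$ has drift at least $\eta\gamma\sigma^2/2$ at separated states. Also $Y_k\ge U_\mu+2C_1|\zeta|-C$.

Since $s_k\le s_{k1}$, we have $c_{k+1}/c_k\le e^{-Y_k/2}$. If $\varrho\le1$, then
$$e^{-\Delta_{ij}}\le c_2e^{|\zeta|/2}/\mu_{\min}=e^{(|\zeta|-Y_1)/2}.$$
Thus $U_\mu\ge C\log(1/\sigma)$ implies separation.

By Azuma's inequality and a union bound over time, there is $\ell=\ell(\sigma)$ such that, with probability at least $1/2$, the martingale parts of all $Z_k$ stay above $-\ell-\eta\gamma\sigma^2t/4$. Take $U_*=\ell+C\log(1/\sigma)$ and use induction on $t$. ∎

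For the true process, let $\mathcal E$ be the event that the run is ranked with $c=\gamma/8$ and that, for all $k\ge2$,
$$\limsup_{t\to\infty}\Big|\frac{\Delta_k(t)}{\eta t}-1+\frac1{4B}\max_{j<k}\frac1t\sum_{r<t}d_{kj}(\theta(r))\Big|\le CB^{-3/2}.\tag{8}$$
This event is invariant under time shifts.

**Lemma C.2.** *For the true process, $\mathcal E$ holds almost surely on the event of Lemma C.1.*

*Proof.* The drift of $\Phi$ is negative when $|\zeta|\ge1$. By considering the last time with $|\zeta|<1$, we see that $\Phi(t)$ is at most a constant plus twice the running maximum of the absolute value of its martingale part. Hence $\zeta(t)=o(t)$.

Summing Lemma B.2 gives $\limsup t^{-1}\sum_{r<t}m_r^3\le C\sigma^3$. Separation gives $f_{lk}\le f_k^{\rm out}$ for $l>k\ge2$, and $f_{l1}\le f_{21}$ for $l>2$. Therefore
$$\Delta_k=\tfrac12(s_k+\zeta_k)+O(1)\quad(k\ge2),\qquad\Delta_1=\tfrac12(s_2-\zeta_2)+O(1).$$
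Ranking follows from $s_{k+1}-s_k\ge U_p-C$. To obtain (8), sum Lemma B.3 with $Y=s_{kj}$ and use $s_k=\min_js_{kj}+O(1)$. ∎

### C.2 An entry level independent of the batch size

The level $U_*(B^{-1/2})$ depends on $B$. To remove this dependence, fix one small $\sigma_1$ and put $U_1=U_*(\sigma_1)$. Write $\mathbb P_W$ for the true law started at $W$.

**Lemma C.3.** *Let $b>0$ and $B\ge B_0(p,\eta,b)$. Then $\mathbb P_W(\mathcal E)$ is bounded away from zero over all $W$ that satisfy $U_\mu(W)\ge U_1$ for some $\mu$ with $\mu_{\min}\ge b$.*

*Proof.* Consider an auxiliary batch law. Draw $y_j=\pm\sigma_1\sqrt{v_j}$ with independent fair signs, and then sample $B$ tasks from the distribution $\mu_j(1+y_j-\mu^\top y)$. For large $B$, this law has noise level $\sigma_1$.

By Lemma C.1, for every $t$ some sequence of $t$ batches leads to $U_\mu\ge\eta\gamma\sigma_1^2t/4$. Replacing $\mu$ by $p$ shifts $s$ and $\zeta$ by bounded amounts, so $|U_\mu-U_p|\le C(b)$. For a suitable $t=t(B,b)$, the sequence therefore ends with $U_p\ge U_*(B^{-1/2})$. Under the true law it has probability at least $p_{\min}^{Bt}$. Now apply Lemmas C.1 and C.2. ∎

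### C.3 Reaching the entry level

**Proposition C.4.** *For large $B$ and every $M$, $\mathbb P_W(\mathcal E)$ is bounded away from zero over all states whose pairwise margins are nonnegative and differ by at most $M$.*

*Proof.* We construct a batch sequence of bounded length after which Lemma C.3 applies.

**Resetting the columns.** A batch containing only task $j$ changes only column $j$. It adds $\eta(1+\nu_i)/\sqrt{1+|\nu|^2}$ to $\Delta_{ij}$, where $\nu_i\propto e^{-\Delta_{ij}}$ is a probability vector.

A gap $x=\Delta_{ij}-\Delta_{i'j}>0$ decreases by $\eta(\nu_i+\nu_{i'})\tanh(x/2)/\sqrt{1+|\nu|^2}$. Thus the order within the column is preserved, and its range $x$ decreases by at least $c\tanh(x/2)$. In boundedly many steps we can therefore reach
$$\Delta_{ij}=T+o_j+\tilde\Delta_{ij},\qquad o_j\in[0,3],$$
with $T$ above any prescribed value and $\tilde\Delta$ as small as prescribed. Keep $T,o$ fixed from now on, and first suppose $\tilde\Delta=0$.

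**Building the scales.** Run stages $l=K-1,\dots,2$, where stage $l$ has $N^l$ steps. In stage $l$, choose $q$ supported on $[l]$ with $q_jS_{jj}e^{-o_j}$ constant there. The evolution of $\tilde\Delta$ is then independent of $T,o$ and symmetric under permutations of $[l]$.

The matrix $G$ acts as a positive scalar on zero-sum vectors supported on $[l]$. It sends $\mathbf 1_{[l]}$ to a positive multiple of $\mathbf 1_{[l]}/l-\nu$, where now $\nu_i\propto e^{-\tilde\Delta_{i1}}$ is a probability vector on $\{i>l\}$. For $j\le l$, the increment of $\tilde\Delta_{ij}/\eta$ is thus
$$1\quad(i\le l),\qquad1-\frac1l+\frac{1/l+\nu_i}{\sqrt{1+l|\nu|^2}}\quad(i>l).$$
At $\nu=e_{l+1}$, the second expression is less than $1$ for $i>l+1$. For $i=l+1$ it equals $1+a_l$, where $a_l=(\sqrt{l+1}-1)/l>0$.

By induction over the stages, as $N\to\infty$ we have $\nu\to e_{l+1}$ uniformly in stage $l$, and from the end of stage $k$ onward
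$$\tilde\Delta_{k+1,1}-\tilde\Delta_{k1}=(\eta a_k+o(1))N^k.\tag{9}$$

**Choosing the reference vector.** At the final state, choose $\mu$ recursively so that $\zeta=0$. Symmetry gives $f_{k1}=f_{k2}$ for $k\ge3$. For $3\le j<k$,
$$\frac{f_{kj}}{f_{k1}}=\frac{f_{1j}}{f_{j1}}\exp\big(\tilde\Delta_{1j}-\tilde\Delta_{kj}+\tilde\Delta_{k1}-\tilde\Delta_{j1}\big).$$
The exponent is zero at the end of stage $j$. It falls by at least $cN^{j-1}$ in stage $j-1$ and changes by $O(N^{j-2})$ afterward. Inductively, $f_{1j}\le f_j^{\rm out}=f_j^{\rm in}\le Kf_{j1}$. Hence $\theta_{k1}=\theta_{k2}\to1/2$.

It follows that $\Upsilon$ stays bounded and that $Y_k$ is twice (9), up to $O(1)$, for $k\ge2$. Fix $N$ large. Then $\mu_{\min}$ is bounded below independently of $T,o$, and $Y_1\ge2T+2\log\mu_{\min}$ is large for large $T$. So $U_\mu$ exceeds $U_1$ by any prescribed amount.

**Rounding.** Rounding $q$ to multiples of $1/B$ changes the active columns of $G$ by factors $1+O(1/B)$. The rank is constant in each stage, so the final $\tilde\Delta$ is continuous in these factors and in the initial $\tilde\Delta$. The function $U_\mu$ is Lipschitz up to a bounded term. Thus $U_\mu\ge U_1$ persists for an accurate enough reset and large $B$, with a bound on $B$ that does not depend on $M$. ∎

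For three tasks we also need entry from states with arbitrarily large spread.

**Proposition C.5.** *Let $K=3$ and $\Upsilon=0$. There is $T$ such that, for large $B$, $\mathbb P_W(\mathcal E)$ is bounded away from zero on the set of states satisfying, with $\mu=p$,*
$$\min_{i\ne j}\Delta_{ij}\ge T,\qquad f_{31}\le2f_{21},\qquad f_{32}\le2f_{12},\qquad|\zeta|\le1.\tag{10}$$

*Proof.* Put $\nu_1=f_{21}/(f_{21}+f_{31})$ and $\nu_2=f_{12}/(f_{12}+f_{32})$. Both lie in $[1/3,1)$, so $b_j=1+\nu_j-\sqrt3(1-\nu_j)$ is bounded away from zero. Choose $q_3=0$ and $q_j(1-S_{jj})\propto1/b_j$ for $j=1,2$.

Let $P=[h_3+h_2,\ h_3-h_2]/\sqrt2$. Multiplying the two nonzero columns of $G$ by $P^\top$ gives a positive multiple of
$$\begin{pmatrix}1+t_1&-1\\-1&1+t_2\end{pmatrix},\qquad t_j=\frac{2\sqrt3(1-\nu_j)}{b_j}>0.$$
This matrix is positive definite, so $\operatorname{msgn}G=[P,0]$. The step adds $\eta$ to $\Delta_{21},\Delta_{12}$ and $\eta(1+\sqrt3)/2$ to $\Delta_{31},\Delta_{32}$. By (2), rounding $q$ changes these increments by $O(1/B)$. The $\nu_j$ increase, so the step can be repeated $N$ times.

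Now choose $\mu$ with $\zeta=0$. Then $\mu_{\min}\ge e^{-CN}$ and $f_{21}=f_{12}$, so
$$Y_2=2\log\frac{f_{21}}{f_{31}+f_{32}}\ge cN-C,\qquad Y_1\ge2T-CN.$$
Choose $N$, then $T$, then $B$ large, and apply Lemma C.3. ∎

## D The Drift Condition: Proofs of Theorems 4.1(i), 4.2 and 4.3

In this appendix, $\mathbb E$ refers to the stationary linear model (7). We use
$$2\mathcal A(s_{k+1}-s_{k1})=d_{k1}-\sum_j\theta_{k+1,j}d_{k+1,j}.\tag{11}$$

### D.1 Admissible labellings

The matrix $(I-A_\theta)/\eta$ is triangular, with bounded entries and diagonal $2/k$. For small $\eta$, a fixed weighted norm therefore gives $\|A_\theta\|\le1-c\eta$, and so $\mathbb E|\zeta|^2=O(\eta)$. Hence $d_{kj}=d^0_{kj}+O(\eta)$ uniformly in $\theta$, where $d^0_{kj}=\mathbb ED_{kj}(\epsilon)$. These constants depend only on $p$.

Expanding (6) and telescoping gives
$$D_{kj}=k\xi_k^2+2\xi_k(\delta_j-\bar\delta_{k-1})+(j-1)\xi_j^2+\sum_{j<i<k}\xi_i^2.$$
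With $b_k=\mathbb E\xi_k(\epsilon)^2=k^{-2}\big(v_k+\bar v_{k-1}/(k-1)\big)$, we obtain
$$d^0_{kj}=kb_k+\frac{2(v_j-\bar v_{k-1})}{k(k-1)}+(j-1)b_j+\sum_{j<i<k}b_i.$$
In particular $d^0_{21}=(v_1+v_2)/2$. Substituting $k\bar v_k=(k-1)\bar v_{k-1}+v_k$ gives
$$d^0_{k1}-d^0_{k+1,1}=\frac{v_k-v_{k+1}}{k+1}+\frac{4(v_1-\bar v_{k-1})}{k(k^2-1)}.$$
Thus $d^0_{k1}=4\lambda_k$. Next, for $2\le j<k$,
$$d^0_{k1}-d^0_{kj}=\frac{2(v_1-v_j)}{k(k-1)}+\sum_{i=2}^jb_i-(j-1)b_j\ge0,\tag{12}$$
because $v_1\ge v_j$ and $(j-1)b_j\le\bar v_2/j\le b_2$.

By admissibility and (11), (H) holds with $\Upsilon=0$ for small $\eta$. Proposition C.4 at $W=0$, together with (8), proves Theorem 4.2(i).

For part (ii), Lévy's zero–one law gives $\mathbb P_{W_t}(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely. Suppose the spread is at most $M$ infinitely often. Lemma A.1 and Proposition C.4 then force $\mathcal E$ to occur. On $\mathcal E$ the spread tends to infinity, a contradiction. ∎

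### D.2 Two identities for the linear model

Suppose $\theta_{k1}=\frac12+\tau_k$ and $\theta_{k2}=\frac12-\tau_k$ for all $k\ge3$. For a linear function $X$ of $\delta$, write $\hat X=X(\Lambda_\theta\zeta)$. Put $w_k=\bar\delta_2-\bar\delta_k=\xi_3+\dots+\xi_k$, with $w_2=0$.

Then $\hat\xi_2=-\zeta_2/2$ and $\hat w_k=k^{-1}\sum_{l=3}^k(\tau_l\zeta_2-\zeta_l)$, so
$$\hat\xi_2^+=\hat\xi_2-\eta\xi_2,\qquad\hat w_k^+=\hat w_k-\frac{2\eta}k\big(w_k-(\tau_3+\dots+\tau_k)\xi_2\big).\tag{13}$$
Whenever $\hat X^+=\hat X-\frac{2\eta}kX$ and $\hat Y^+=\hat Y-\frac{2\eta}lY$, stationarity of $\hat X\hat Y$ gives
$$\mathbb EXY=\kappa_{k+l}\operatorname{Cov}(X(\epsilon),Y(\epsilon)),\qquad\kappa_i=\frac i{i-2\eta}.\tag{14}$$

### D.3 Three tasks and every step size below two

Let $v_1\ge v_2\ge v_3$. Put $\tau=\tau_3$, $\bar v=\bar v_2$, $r=(v_1-v_2)/2$ and $y=\xi_3+2\tau\xi_2$. By (13), $\hat y^+=\hat y-\frac{2\eta}3y$. The right side of (11) is
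$$\mathbb E[\xi_2^2-3\xi_3^2-4\tau\xi_2\xi_3]=\mathbb E[(1-4\tau^2)\xi_2^2+8\tau\xi_2y-3y^2].$$
The noise covariances of $(\xi_2,\xi_2)$, $(\xi_2,y)$ and $(y,y)$ are, respectively,
$$\frac{\bar v}2,\qquad\frac r6+\tau\bar v,\qquad\frac{\bar v+2v_3}{18}+\frac{2\tau r}3+2\tau^2\bar v.$$
By (14), the expectation equals
$$\frac{\bar v}2(1-4\tau^2)(\kappa_4-\kappa_6)+8\tau^2\bar v(\kappa_5-\kappa_6)+\frac13\big[\kappa_6(\bar v-v_3)+2\tau r(2\kappa_5-3\kappa_6)\big].$$

For $0<\eta<2$ we have $\kappa_4>\kappa_6$ and $\kappa_6<\kappa_5<2\kappa_6$. The bracket is nonnegative, since $\bar v-v_3\ge r$ and $|2\tau|\le1$. The sum of the other two terms is positive uniformly in $\tau$. Thus (H) holds with $\Upsilon=0$, and Proposition C.4 proves Theorem 4.1(i). ∎

### D.4 Equal frequencies

Here $v_j=K$. Let $\theta^*$ be the point of Appendix D.2 with all $\tau_k=0$.

**Restoring drift toward $\theta^*$.** For weights as in Appendix D.2, $\xi_2(\epsilon)$ and $w_k(\epsilon)$ are uncorrelated. Stationarity of $\hat\xi_2^2$ and $\hat\xi_2\hat w_k$ in (13) gives
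$$\big[1-(1-\eta)(1-2\eta/k)\big]\,\mathbb E\xi_2w_k=-\frac{\eta^2}k(\tau_3+\dots+\tau_k)\,\mathbb E\xi_2^2.$$
Hence $d_{k1}-d_{k2}=4\mathbb E\xi_2(w_k-w_{k-1})$ is a negative multiple of $\tau_k$ plus a linear combination of $\tau_3,\dots,\tau_{k-1}$.

For general $\theta$, put $\tau_k=\frac12\tanh\frac{s_{k2}-s_{k1}}2$ and $\theta_+=\sum_{3\le j<k}\theta_{kj}$. The preceding description then holds up to $O(\theta_+)$. Define
$$\Upsilon_1=\sum_{k\ge3}A^{K-k}\log\cosh\frac{s_{k2}-s_{k1}}2,\qquad\Upsilon_2=\sum_{3\le j<k}\log(1+e^{s_{k1}-s_{kj}}).$$
For large $A$, the triangular structure and Young's inequality give $\mathcal A\Upsilon_1\le-c|\tau|^2+C\theta_+$.

By (12), $d^0_{k1}-d^0_{kj}=K(1-2/j)>0$ for $j\ge3$. The derivative of each summand of $\Upsilon_2$ with respect to $s_{k1}-s_{kj}$ is at least $\theta_{kj}$. Hence $\mathcal A\Upsilon_2\le-c\theta_+$ for small $\eta$.

For any $C'$, some positive combination $\Upsilon$ of $\Upsilon_1$ and $\Upsilon_2$ therefore satisfies
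$$\mathcal A\Upsilon\le-C'(|\tau|^2+\theta_+).\tag{15}$$
It is regular with $b_\Upsilon=0$, and it has the boundedness property in (H).

**Outward drift at $\theta^*$.** At this point $d_{k1}=d_{k2}$ for $k\ge3$. Write $d_k=d_{k1}$. Appendix D.3 gives $d_2-d_3=K(\kappa_4-\kappa_6)/2>0$. For $k\ge3$,
$$d_k=\mathbb E\Big[k\xi_k^2+2\xi_kw_{k-1}+\sum_{2\le i<k}\xi_i^2\Big].$$
Substituting $\xi_k=w_k-w_{k-1}$ yields
$$d_k-d_{k+1}=\mathbb E\big[(k-3)w_{k-1}^2-2(k-2)w_{k-1}w_k+2kw_kw_{k+1}-(k+1)w_{k+1}^2\big].$$
By (14), $\mathbb Ew_kw_l=K(\frac12-\frac1k)\kappa_{k+l}$ for $k\le l$. Expand $\kappa_i=1+2\eta/i+O(\eta^2)$. The constant term cancels, and the coefficient of $K\eta$ is
$$\frac{(k-3)^2}{2(k-1)^2}-\frac{2(k-2)(k-3)}{(k-1)(2k-1)}+\frac{2(k-2)}{2k+1}-\frac{k-1}{2(k+1)}=\frac{k^2+11}{(k-1)^2(k+1)(4k^2-1)}>0.$$

For small $\eta$ there is thus $\gamma\in(0,1]$ such that, everywhere,
$$\mathcal A(s_{k+1}-s_{k1})\ge2\gamma-C(|\tau|+\theta_+)\ge\gamma-C'(|\tau|^2+\theta_+).$$
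Together with (15), this proves (H). Proposition C.4 and the zero–one argument of Appendix D.1 prove Theorem 4.3. ∎

## E Global Three-Task Dynamics: Proof of Theorem 4.1(ii)

We show that the process visits the set (10) infinitely often. Constants $c,C$ in this appendix depend only on $p$. Put $\sigma=B^{-1/2}$. By Lemma A.1, it suffices to consider times when $1-S_{jj}\le\sigma^3$ for all $j$.

Normalize $f_{ij}\propto p_je^{-\Delta_{ij}}$ so that its Laplacian $F$ has trace one. The rotation $R_0=R(F)$ has an angle $\alpha\in[0,\pi]$ and a unit axis $w$. Write the actual increment of $\Delta_{ij}$ as $\eta(1+x_{ij})$, and put $x^0_{ij}=(R_0)_{jj}-(R_0)_{ij}-1$. Since polar factors are contractions, $x_{ij}+x_{ji}\le0$ and $x^0_{ij}+x^0_{ji}\le0$.

### E.1 Uniform smoothness

Let $J_y$ be the matrix of $z\mapsto y\times z$. For a $3\times3$ Laplacian $G$ with kernel vector $n$, the identity $\det R(G)=1$ shows that $J_uGJ_n^\top$ is $G$ with its two nonzero singular values exchanged. Therefore
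$$\operatorname{msgn}G=\sqrt2\,\frac{G+J_uGJ_n^\top}{\|G+J_uGJ_n^\top\|_F}.$$
The denominator is $\sqrt2\|G\|_*\ge\sqrt2\operatorname{tr}G$. For $G=F\operatorname{diag}(a)$, the vector $n$ is proportional to $\operatorname{diag}(a)^{-1}$ times the kernel vector of $F$.

Thus $R(F\operatorname{diag}(a))$ has bounded first and second derivatives in $a\in[1/4,2]^3$, uniformly in $F$. Batches with $|\epsilon|>1/2$ contribute $O(\sigma^3)$ to the expectations below. Hence
$$|x^0|\le C\alpha,\qquad\mathbb Ex=x^0+O(\sigma^2),\qquad\mathbb E|x|^2\le C(\alpha^2+\sigma^2).\tag{16}$$

### E.2 The population rotation is small on average

**Lemma E.1.** *For small $\eta$ and large $B$, almost surely*
$$\limsup_{t\to\infty}\frac1t\sum_{r<t}\alpha_r^2\le C(\eta+\sigma^2)\sigma^2.$$

*Proof.* Write $F=R_0H$ with $H=(F^\top F)^{1/2}$, and put
$$\mathcal D=\sum_{i\ne j}f_{ij}x^0_{ij}=\operatorname{tr}H-\operatorname{tr}F=(1-\cos\alpha)(\operatorname{tr}H-w^\top Hw).$$
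We have $\|F-H\|_F^2=\operatorname{tr}\big(H^2(2I-R_0-R_0^\top)\big)\le2\|H\|\mathcal D$. Consequently,
$$|f_{ij}-f_{ji}|\le C\sqrt{\mathcal D}\le C\alpha.\tag{17}$$

**The dominant scale.** Let $g_{ij}=\sqrt{f_{ij}f_{ji}}$, $\bar g=\sum_{i\ne j}g_{ij}\le1$ and $\Psi=-\log\bar g\ge0$. Jensen's inequality and $x_{ij}+x_{ji}\le0$ give
$$\begin{aligned}\Psi^+-\Psi&=\log\sum f_{ij}e^{-\eta x_{ij}}-\log\sum\frac{g_{ij}}{\bar g}e^{-\eta(x_{ij}+x_{ji})/2}\\&\le-\eta\sum(f_{ij}-g_{ij})x_{ij}+C\eta^2|x|^2.\end{aligned}$$
Using (16), (17) and $\sum g_{ij}x^0_{ij}\le0$, we get
$$\mathbb E\Psi^+-\Psi\le-\eta\mathcal D+\mathrm{err},\qquad\mathrm{err}=C\eta\alpha\sigma^2+C\eta^2(\alpha^2+\sigma^2).\tag{18}$$

**The remaining scale.** Let $\omega_k=\log\big(\sum_{j\ne k}f_{kj}/\sum_{i\ne k}f_{ik}\big)$. Its first-order increment under $x^0$ is $\eta\dot\omega_k$, where
$$\dot\omega_k=\frac{\sum_if_{ik}x^0_{ik}}{\sum_if_{ik}}-\frac{\sum_jf_{kj}x^0_{kj}}{\sum_jf_{kj}}.$$
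For $n=R_0^\top u$, row $k$ of $Fn=0$ reads
$$e^{\omega_k}=\frac{n_k\sum_jf_{kj}}{\sum_jf_{kj}n_j}.\tag{19}$$
Since $|n-u|\le\alpha$, this gives $|\tanh\omega_k|\le C\alpha$. By (16), the drift of $\sum_k\log\cosh\omega_k$ is at most $\eta\Theta+\mathrm{err}$, where $\Theta=\sum_k\dot\omega_k\tanh\omega_k=O(\alpha^2)$.

We claim that, for some constants $C_2,c>0$,
$$\Theta\le C_2\mathcal D-c\alpha^2.\tag{20}$$
If not, there is a sequence of states with $\alpha>0$, $\mathcal D/\alpha^2\to0$ and $\liminf\Theta/\alpha^2\ge0$. Pass to a subsequence on which $w$ converges. Since $\operatorname{tr}H-w^\top Hw\to0$ and $\operatorname{tr}H\to1$, both $H$ and $F$ converge to the limit of $ww^\top$.

A symmetric Laplacian with nonnegative weights and rank one has a single edge, say $\{1,2\}$. So $w\to\pm h_2$ and $f_{12},f_{21}\to1/2$. By (17), $\omega_1,\omega_2=o(\alpha)$.

Up to $o(\alpha)$, $R_0$ is the rotation about $h_2$ that sends $e_3$ to $e_3\cos\beta+(e_1+e_2)\sin\beta/\sqrt2$, with $|\beta|=\alpha$. Up to the same error, for $j=1,2$,
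$$\dot\omega_3=-\sqrt2\sin\beta-\tfrac12(1-\cos\beta),\qquad n_3-n_j=\sqrt{\tfrac32}\sin\beta,\qquad\sum_in_i=\sqrt3\cos\beta.$$
A positive unit vector has coordinate sum at least one, so eventually $|\beta|\le\pi/3$. By (19), $\omega_3$ then has the sign of $\beta$, while $\dot\omega_3$ has the opposite sign. Both have magnitude at least $c\alpha$. This gives $\limsup\Theta/\alpha^2<0$, a contradiction, and proves (20).

By (18) and (20), the nonnegative function $C_2\Psi+\sum_k\log\cosh\omega_k$ has drift at most
$$-c\eta\alpha^2+C\,\mathrm{err}\le-\tfrac c2\eta\alpha^2+C\eta(\eta+\sigma^2)\sigma^2$$
for small $\eta$. Its increments are bounded, so summing proves the lemma. ∎

### E.3 The two rarest tasks form the dominant pair

On a batch with $|\epsilon|\le1/2$, let $X=R(G)-I$, and now let $n$ be the kernel vector of $G$. For $b=e_i-e_j$ we have $u^\top Xb=n_i-n_j$.

Since $X+X^\top=-X^\top X$, the compression of $X$ to the plane $u^\perp$ is skew-symmetric up to $O(\|X\|^2)$. A skew-symmetric map of a plane scales all lengths equally. Therefore
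$$|Xb|^2=(n_i-n_j)^2+(\text{a term common to all pairs})+O(\|X\|^3).$$
Here $\|X\|=O(\alpha+|\epsilon|+\sigma^3)$ and
$$n_i-n_j=(\epsilon_j-\epsilon_i)/\sqrt3+O(\alpha+|\epsilon|^2+\sigma^3).$$
By Proposition 3.1, the drift of $\Delta_{ij}+\Delta_{ji}$ is a common term plus
$$-\frac{\eta\sigma^2}6(v_i+v_j)+\eta\,O(\alpha^2+\alpha\sigma+\sigma^3).$$
By Lemma E.1, the time average of the error is $\eta\sigma^2O(\sqrt\eta+\sigma)$.

Take $\eta$ small and $B$ large. If a pair $\{i,j\}$ does not maximize $v_i+v_j$, then its margin sum outgrows that of a maximizing pair linearly. Its normalized weights therefore satisfy $f_{ij}f_{ji}\to0$ almost surely.

Lemma E.1 also gives infinitely many times with $\alpha\le\sigma$. At such a time, consider the pair carrying the largest weight. By (17), both of its weights are within $C\sigma$ of this maximum, which is at least $1/6$. At late times the pair must therefore maximize $v_i+v_j$. Label it $\{1,2\}$, with $p_1\le p_2\le p_3$.

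Then $f_{31}\le2f_{21}$ and $f_{32}\le2f_{12}$. Also $\zeta_2=O(\sigma)$ by (17), and $\zeta_3=\omega_3=O(\sigma)$ by (19). Together with Lemma A.1, this shows that (10) holds infinitely often for some such labelling.

Appendix D.3 verifies the hypothesis of Proposition C.5. That proposition and Lévy's zero–one law imply that $\mathcal E$ occurs almost surely for one of these labellings.

Finally, the computation of $d_{kj}$ in Appendix D.1 uses only $v_1\ge v_2\ge v_3$. With (8), it shows that every limit point of $(\Delta_3-\Delta_2)/(\eta t)$ is within $C\eta/B$ of
$$\frac{\lambda_2-\lambda_3}B=\frac{v_2-v_3}{12B}.$$
This proves Theorem 4.1(ii). ∎
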